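\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{mathtools,amsfonts,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\gaits}{\mathcal{L}}
\newcommand{\ind}{\textnormal{ind}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\concept}[1]{\textbf{#1}}

\newtheorem{Def}{Definition}
\newtheorem{Lem}{Lemma}
\newtheorem{Th}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Rem}{Remark}

\title{\LARGE \bf Poincar\'{e}-Hopf Theorem for Gaits of Damped Mechanical\\
Hybrid Systems, and Its Failure Without Damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The periodic motions of a periodically forced mechanical system with contacts and Coulomb friction are given indices which sum to the Euler characteristic of the configuration space modulo symmetry.
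This quotient is assumed compact, the friction cones pointed, and all velocities damped.
Impacts obey a set-valued inelastic law, and may be grazing, simultaneous, or Zeno.
In particular, a spatial legged robot with joint stops and air drag, on level ground and without self-collisions, has a periodic gait for every bounded periodic feedback.
Without damping the conclusion fails even when there are no contacts.
On a smooth closed Riemannian manifold of Euler characteristic $1$, we construct a continuous periodic force, depending only on time and position, which admits no motion with the forcing period.
This disproves a conjecture of Furi and Pera.
\end{abstract}

\section{Introduction}\label{sec:intro}
A nonzero Euler characteristic forces a vector field on a closed manifold to vanish somewhere.
Kvalheim \cite{kvalheim} extended the corresponding count of equilibria to hybrid systems with nonsmooth guards and multivalued resets.
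He suggested that a count of periodic orbits, such as Fuller's \cite{fuller}, might be used to prove that legged systems have steady gaits.
Here we ask when the Euler characteristic forces a periodically driven mechanical system to have a periodic motion.

There are two difficulties.
The first is contact.
Feet graze the ground, land simultaneously, and undergo infinitely many impacts in finite time, so there is in general no continuous return map.
The hybrid Conley index of Rivas and Kalies \cite{rivas} assumes the trapping guard condition.
The existence theorems for gaits known to us treat special models, such as regularized contact with small forcing \cite{eldering} or crawlers confined to a line \cite{colombo,gidoni}.
For more general models, gaits are found numerically \cite{rosa}.
Theorem~\ref{th:gaits} gives an index formula for any number of frictional contacts and forcing of any size, provided that there is some damping and the contacts cannot jam.
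We use the contact model of Halm and Posa \cite{halm}, who proved existence for its initial value problem.

The second difficulty is the role of damping, and it is already present without contacts.
Consider a particle on a closed Riemannian manifold $M$ with $\chi(M)\neq 0$, driven by a bounded periodic force.
Benci and Degiovanni \cite{benci} proved that there is a periodic motion if viscous damping is present.
Furi and Pera showed that damping is unnecessary on the round sphere $S^2$ \cite{furi91} and on all round spheres of even dimension \cite{furi93}.
They conjectured that it is unnecessary on every such $M$; see \cite{benevieri} for a later discussion of the problem.
Theorem~\ref{th:undamped} is a counterexample.

\section{Main results}

\subsection{Mechanical hybrid systems}
A \concept{mechanical hybrid system} consists of the following data.
\begin{itemize}
\item A smooth Riemannian manifold $M$, with kinetic energy $\frac12|v|^2$ and covariant derivative $D$.
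\item For each contact $i=1,\dots,m$, a smooth \concept{gap function} $\phi_i\colon M\to\R$ and a fiberwise seminorm $|\cdot|_i$ on $TM$ whose square is a smooth quadratic form. In applications, $|v|_i$ is the slip speed times the friction coefficient.
\item A \concept{force} $F(t,q,v)\in T_qM$ which is continuous, $1$-periodic in $t$, and locally Lipschitz in $(q,v)$.
\item A Lie group $G$, possibly trivial, acting freely and properly on $M$ and preserving the preceding data.
\end{itemize}
The \concept{configuration space} is $Q\coloneqq\{\phi_1,\dots,\phi_m\geq0\}$.

Following \cite{halm}, we use a parameter $s$ which keeps running during impacts.
An \concept{execution} is a Lipschitz curve $s\mapsto(t,q,v)$ with $q\in Q$ such that, almost everywhere,
\begin{equation}\label{eq:exec}
\begin{gathered}
t'=\lambda_0,\qquad q'=\lambda_0v,\\
\frac{Dv}{ds}=\lambda_0F(t,q,v)+\sum_{i=1}^m\lambda_i(\nabla\phi_i-p_i).
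\end{gathered}
\end{equation}
Here $\lambda_0,\dots,\lambda_m\geq0$ are measurable with sum $1$, the $p_i$ are measurable, and whenever $i\geq 1$ and $\lambda_i>0$,
\begin{equation}\label{eq:contact}
\begin{gathered}
\phi_i(q)=0,\qquad d\phi_i(v)\leq0,\\
\langle p_i,\cdot\rangle\leq|\cdot|_i,\qquad\langle p_i,v\rangle=|v|_i.
\end{gathered}
\end{equation}
The first line says that only closed, nonseparating contacts push.
The second is Coulomb's law.
Where $\lambda_0>0$, the normal forces are $\lambda_i/\lambda_0$.
An interval on which $\lambda_0=0$ is an inelastic impact resolved by Routh's method, with no prescribed order among the contacts.
The initial and final states of such intervals define a multivalued reset, as permitted in \cite{kvalheim}.

A \concept{gait} is an execution on an interval $[0,S]$ with $t(0)=0$, $t(S)=1$, and $(q,v)(S)=g\cdot(q,v)(0)$ for some $g\in G$.
Its configuration is a continuous function of $t$, which projects to a \concept{loop} in $Q/G$.
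We write $\gaits\subset C(\R/\Z,Q/G)$ for the set of loops of gaits, with the uniform topology.

\subsection{Motivation: how a gait can be lost}
The count of equilibria in \cite{kvalheim} does not involve the reset, because equilibria do not depend on it.
Gaits do depend on it, and as parameters vary they might be lost in two ways.
A gait might fall into a discontinuity of the reset.
The law \eqref{eq:exec}--\eqref{eq:contact} prevents this, because it contains all limits of a family of continuous systems (\S\ref{sec:index}).
Alternatively, the speed of a gait might tend to infinity.
Damping prevents this, and on a round sphere so does a winding number \cite{furi91,furi93}.
We will see that on a general manifold this escape does occur (\S\ref{sec:fast}).

\subsection{Statement of results}
We use three hypotheses.
\begin{itemize}
\item[(H1)] The quotient $Q/G$ is compact.
\item[(H2)] For each $q\in Q$ there is $w\in T_qM$ such that $d\phi_i(w)>|w|_i$ for all $i$ with $\phi_i(q)=0$.
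\item[(H3)] There are $c,C>0$ such that, over $Q$,
\[\langle F,v\rangle\leq C-c|v|^2,\qquad |F|\leq C(1+|v|^2).\]
\end{itemize}
Hypothesis (H2) is the usual assumption that the friction cone is pointed \cite{stewart}.
It excludes jamming, but not Painlev\'e's paradox.
Hypothesis (H3) holds for any bounded force plus any positive amount of viscous damping.
The \emph{gait index} in the next theorem is constructed in Def.~\ref{def:index}.

\begin{Th}\label{th:gaits}
Assume (H1)--(H3).
Then $\gaits$ is compact, $Q/G$ has finitely generated homology, and for every partition of $\gaits$ into compact sets $K_1,\dots,K_n$,
\begin{equation}\label{eq:main}
\sum_{j=1}^n\ind(K_j)=\chi(Q/G).
\end{equation}
If $\chi(Q/G)\neq0$, then a gait exists.
In that case, for any continuous family of forces $F_a$, $a\in[0,1]$, satisfying (H3) with common constants, there is a connected set of pairs $(a,\textnormal{loop of a gait for }F_a)$ joining $a=0$ to $a=1$.
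\end{Th}

By a \concept{spatial legged robot} we mean a tree of finitely many solid polyhedral links in $\R^3$, moving under gravity above a horizontal plane.
Each joint is revolute or prismatic and is confined to a compact interval by frictionless stops.
Each vertex can contact the plane, with any friction coefficient.
Collisions between links are not modeled.
\concept{Air drag} is a force density equal to a fixed negative multiple of the velocity at each material point.
The group $G=SE(2)$ consists of the rigid motions of the plane.

\begin{Cor}\label{cor:robot}
Let a spatial legged robot with air drag be driven by joint forces which are bounded, continuous, $1$-periodic in time, and locally Lipschitz and $SE(2)$-invariant in the state.
Then it has a gait.
\end{Cor}

The reason is that the upward direction, seen from the body, ranges over $S^2$.\footnote{The sphere of directions of gravity plays a similar role in the existence of steady falls of a rigid body in a viscous fluid \cite{weinberger}.}
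We do not claim that the gait is stable, is upright, or has nonzero displacement.

The next result shows that (H3) cannot be replaced by boundedness of the force, even if $m=0$ and $G$ is trivial.

\begin{Th}\label{th:undamped}
On $M=\RP^2\times\RP^{66}$, which has $\chi(M)=1$, there are a smooth Riemannian metric and a continuous vector field $f(t,q)$, $1$-periodic in $t$, such that
\[\frac{D\dot q}{dt}=f(t,q)\]
has no $1$-periodic solution.
\end{Th}

\begin{Rem}
The example lifts to the simply connected manifold $S^2\times S^{66}$.
By Nash's embedding theorem it is realized by a point mass constrained to a smooth submanifold of Euclidean space, which is the setting of Furi and Pera.
The force is continuous, as in their work; we do not claim that it is Lipschitz.
\end{Rem}

\section{Preliminaries}

\subsection{Standard notions}\label{sec:standard}
We use the fixed point index, with its additivity and homotopy invariance \cite{dold}.
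We also need the Lefschetz theorem for maps of compact attraction \cite{fournier,gorniewicz}, in the following form.
Let $X$ be a manifold with finitely generated homology and let $P\colon X\to X$ be continuous.
If all forward orbits eventually stay in one compact set, then the total fixed point index of $P$ equals its Lefschetz number.
This number is $\chi(X)$ if $P$ is homotopic to the identity.

If $V$ is a Killing field, then its orbits have covariant acceleration $-\frac12\nabla|V|^2$.
Moreover, $\frac{d}{dt}\langle\dot y,V\rangle=\langle D\dot y/dt,V\rangle$ along any $C^2$ curve $y$.
Hence, if $y$ is $1$-periodic,
\begin{equation}\label{eq:killing}
\int_0^1\Big\langle\frac{D\dot y}{dt},V\Big\rangle dt=0.
\end{equation}

\subsection{Gait index}\label{sec:index}
Assume (H1)--(H3) throughout this subsection.
The condition in (H2) is open and convex.
An invariant partition of unity and a rescaling therefore give a smooth invariant vector field $w$ and a number $\phi_*>0$ such that
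\begin{equation}\label{eq:w}
d\phi_i(w)-|w|_i\geq1\quad\text{on }Q\cap\{\phi_i\leq\phi_*\}.
\end{equation}

For $\epsilon\in[0,1]$, define \concept{$\epsilon$-executions} and \concept{$\epsilon$-gaits} by replacing \eqref{eq:contact} with
\begin{equation}\label{eq:relaxed}
\begin{gathered}
\lambda_i\phi_i\leq\epsilon\lambda_0(\epsilon-d\phi_i(v)),\qquad d\phi_i(v)\leq\epsilon,\\
\langle p_i,\cdot\rangle\leq|\cdot|_i,\qquad\langle p_i,v\rangle\geq|v|_i-\epsilon.
\end{gathered}
\end{equation}
For $\epsilon=0$ these are executions and gaits.

\begin{Lem}\label{lem:compact}
Let $\epsilon_n\geq0$ tend to $0$.
Every sequence of $\epsilon_n$-gaits has a subsequence whose loops converge to an element of $\gaits$.
The same holds if the $n$th gait is for a force $F_n$, where the $F_n$ satisfy (H3) with common constants and converge locally uniformly to $F$.
\end{Lem}

\begin{proof}
The constants $C_j$ below do not depend on $\epsilon$.
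Along an $\epsilon$-execution, a contact with $\phi_i>\phi_*$ has $\lambda_i\leq C_1(1+|v|)\lambda_0$ by \eqref{eq:relaxed}.
Any other contact with $\lambda_i>0$ has $\langle\nabla\phi_i-p_i,w\rangle\geq1$ by \eqref{eq:w}.
Thus
\begin{equation}\label{eq:impulse}
\langle v,w\rangle'\geq(1-\lambda_0)-C_2(1+|v|^2)\lambda_0.
\end{equation}
Also $\langle\nabla\phi_i-p_i,v\rangle\leq2\epsilon$ when $\lambda_i>0$, so
\[(\tfrac12|v|^2)'\leq(C-c|v|^2)\lambda_0+2\epsilon(1-\lambda_0).\]
For small $\epsilon$ it follows that $E\coloneqq\frac12|v|^2-2\epsilon\langle v,w\rangle$ satisfies
\begin{equation}\label{eq:energy}
E'\leq(C_3-cE)\,t'.
\end{equation}
Hence $e^{ct}(E-C_3/c)$ is nonincreasing.
On an $\epsilon$-gait we have $E(S)=E(0)$, so $E\leq C_3/c$ throughout.
This bounds $|v|$, and integrating \eqref{eq:impulse} then bounds $S$.

After translation by elements of $G$, the given gaits lie in a compact set and are uniformly Lipschitz.
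Pass to a subsequence along which $S$ converges, $(t,q,v)$ converges uniformly, and the bounded functions $\lambda_i$ and $\lambda_ip_i$ converge weak-$*$ in local coordinates.
Denote the last two limits by $\lambda_i$ and $\pi_i$.
Equation \eqref{eq:exec} is linear in these functions, so it passes to the limit.
For the same reason \eqref{eq:relaxed} gives, almost everywhere,
\begin{gather*}
\lambda_i\phi_i=0,\qquad\lambda_i\max(d\phi_i(v),0)=0,\\
\langle\pi_i,\cdot\rangle\leq\lambda_i|\cdot|_i,\qquad\langle\pi_i,v\rangle\geq\lambda_i|v|_i.
\end{gather*}
Thus $\pi_i=0$ where $\lambda_i=0$, and elsewhere \eqref{eq:contact} holds with $p_i=\pi_i/\lambda_i$.
The limit is a gait.
Since the speeds are bounded, the loops converge uniformly to its loop.
\end{proof}

On $Q^\circ\coloneqq\{\phi_1,\dots,\phi_m>0\}$ consider, for $\epsilon>0$, the locally Lipschitz equation\footnote{The force $N_i$ is a one-sided variant of the lubrication force between nearby surfaces, whose vanishing-viscosity limit is used in \cite{maury}.}
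\begin{equation}\label{eq:reg}
\begin{gathered}
\dot q=v,\qquad\frac{Dv}{dt}=F+\sum_iN_i(\nabla\phi_i-p_i),\\
N_i=\frac{\epsilon\max(\epsilon-d\phi_i(v),0)}{\phi_i},\quad p_i=\nabla_v\sqrt{|v|_i^2+\epsilon^2}.
\end{gathered}
\end{equation}
In the parameter $s=t+\int\sum_iN_i\,dt$, its solutions are $\epsilon$-executions.
The equation descends to $X\coloneqq TQ^\circ/G$.

\begin{Lem}\label{lem:dissipative}
For small $\epsilon>0$, all solutions of \eqref{eq:reg} exist for all positive time and eventually stay in one compact subset of $X$.
This subset can be chosen locally uniformly in $\epsilon$, and depends on $F$ only through the constants in (H3).
\end{Lem}

\begin{proof}
By \eqref{eq:energy} the speed is bounded along each solution, and it is eventually bounded by a fixed constant.
Put $B\coloneqq-\epsilon\sum_i\log\phi_i-\langle v,w\rangle$.
Since $-\epsilon\dot\phi_i/\phi_i\leq N_i-\epsilon^2/\phi_i$, inequality \eqref{eq:impulse} gives
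\[\dot B\leq C_2(1+|v|^2)-\epsilon^2\sum_i1/\phi_i.\]
At bounded speed, $B$ is large if and only if some $\phi_i$ is small, and then $\dot B\leq-1$.
So $B$ is bounded above along each solution, and is eventually bounded above by a fixed constant.
Together with (H1), this proves the lemma.
\end{proof}

Let $P_\epsilon\colon X\to X$ be the time-$1$ map of \eqref{eq:reg}.
Each of its fixed points determines an $\epsilon$-gait, and hence a loop.
Lemma~\ref{lem:compact} with $\epsilon_n=0$ shows that $\gaits$ is compact.

\begin{Def}\label{def:index}
Let $K$ be open and closed in $\gaits$, and let $\Omega,\Omega'$ be disjoint open neighborhoods of $K$ and $\gaits\setminus K$ in the loop space.
The \concept{gait index} $\ind(K)\in\Z$ is the index of the set of fixed points of $P_\epsilon$ whose loops lie in $\Omega$, for sufficiently small $\epsilon>0$.
\end{Def}

For small $\epsilon$, Lemma~\ref{lem:compact} puts the loops of all fixed points in $\Omega\cup\Omega'$.
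So the set in question is open and closed in the compact fixed point set, and any two choices of $\Omega,\Omega'$ give the same set for small $\epsilon$.
Its index is independent of $\epsilon$ by Lemma~\ref{lem:dissipative} and homotopy invariance.

\subsection{Fast loops with bounded acceleration}\label{sec:fast}
The next two lemmas are used for Theorem~\ref{th:undamped}.

\begin{Lem}\label{lem:escape}
Let $Y$ be a closed Riemannian manifold, and let $\rho_n\geq0$ be continuous functions on $(\R/\Z)\times Y$ converging uniformly to $\rho$.
Suppose that, for some $L$, none of the sets $\{\rho(t,\cdot)=0\}$ contains a geodesic segment of length $L$.
Let $y_n$ be $1$-periodic $C^2$ curves with uniformly bounded covariant accelerations and $\int_0^1\rho_n(t,y_n)\,dt\to0$.
Then a subsequence converges in $C^1$ to a curve along which $\rho$ vanishes.
\end{Lem}

\begin{proof}
By the Arzel\`a-Ascoli theorem it suffices to bound the speeds.
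The speed of $y_n$ differs from $\ell_n\coloneqq|\dot y_n(0)|$ by a bounded amount.
Suppose that $\ell_n\to\infty$.
On some time interval of length $L/\ell_n$, the mean of $\rho_n(t,y_n)$ is at most its mean over $\R/\Z$.
Rescale these intervals to length $L$.
The rescaled curves have speeds tending to $1$ and accelerations tending to $0$.
A subsequence therefore converges to a geodesic of length $L$ in one of the sets $\{\rho(t,\cdot)=0\}$, a contradiction.
\end{proof}

From now on $Y=\RP^{66}$, and we regard $\C^{33}$ as an affine chart with coordinates
\[y=(z_0,z,\tilde z,x,\tilde x)\in\C\times(\C^8)^4.\]
The torus which rotates the coordinates separately acts on $Y$.
The field $V(y)=iy$ extends to $Y$, and its only zero is the origin.
Let $\mathbf e$ be the constant unit vector in the direction of $\operatorname{Re}z_0$.

The following lemma is the heart of the counterexample.
We alternately transfer a rotation from $x$ to $\tilde x$ and back, gaining a little energy each time.
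While one set of coordinates is idle, its frequencies are retuned by moving $z$ or $\tilde z$.

\begin{Lem}\label{lem:loops}
There are a smooth metric on $Y$ for which $V$ is Killing, a compact set $K\subset\C^{33}$, and a smooth family of $1$-periodic curves $y_r$, $r<1$, in a bounded subset of $\C^{33}$, with the following properties.
Here $a_r\coloneqq D\dot y_r/dt$.
\begin{itemize}
\item[(i)] $y_r\equiv0$ for $r\leq2/3$.
\item[(ii)] As $r\to1$, $a_r(t)\to\mathbf e$ and $\operatorname{dist}(y_r(t),K)\to0$, uniformly in $t$.
\item[(iii)] No solution of $D\dot y/dt=\mathbf e$ stays in $K$ for an interval of time.
\end{itemize}
\end{Lem}

\begin{proof}
\emph{The metric.}
Let $\gamma_j=1$ for $j\leq4$ and $\gamma_j=\sqrt2$ for $5\leq j\leq8$.
For $z\neq0$ put
\[\sigma(z)\coloneqq\sum_{j=1}^8\gamma_j|z_j|^2,\qquad A(z,x)\coloneqq\frac{\sum_{j=1}^8|z_j|^2|x_j|^2}{\sigma(z)}.\]
Let $K'$ be the compact set on which $\frac12\leq|z_0|\leq1$, $\sigma(z)=\sigma(\tilde z)=1$, and, for some $\theta\in[0,\pi/2]$ and all $j$,
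\begin{equation}\label{eq:theta}
|x_j|^2=\gamma_j\cos^2\theta,\qquad|\tilde x_j|^2=\gamma_j\sin^2\theta.
\end{equation}
When \eqref{eq:theta} holds, $A(\cdot,x)$ and $A(\cdot,\tilde x)$ are the constant functions $\cos^2\theta$ and $\sin^2\theta$.
With $b\coloneqq|z_0|-1$, the expression
\begin{equation}\label{eq:metric}
|dz_0|^2+|dz|^2+|d\tilde z|^2+\frac{(1+b^2)(|dx|^2+|d\tilde x|^2)}{A(z,x)+A(\tilde z,\tilde x)}
\end{equation}
is therefore a smooth torus-invariant metric near $K'$.
Extend it to a torus-invariant metric on $Y$ by a partition of unity and averaging.

Set $K\coloneqq K'\cap\{z_0=1\}$.
The coefficients of \eqref{eq:metric} have vanishing $z_0$-derivatives on $K$.
So a solution of $D\dot y/dt=\mathbf e$ in $K$ would satisfy both $\ddot z_0=1$ and $z_0\equiv1$.
This proves (iii).

\emph{The loops.}
For nonzero $k,\tilde k\in\Z^8$, let $W$ be the Killing field which rotates $x_j$ and $\tilde x_j$ at the rates $2\pi k_j$ and $2\pi\tilde k_j$ and fixes the other coordinates.
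Its orbits are $1$-periodic.
Near $K'$ we have $|W|^2=4\pi^2(1+b^2)H$, where
\[H=\frac{\sigma(k)A(k,x)+\sigma(\tilde k)A(\tilde k,\tilde x)}{A(z,x)+A(\tilde z,\tilde x)}.\]
Call a point of $K'$ \concept{tuned} if
\begin{itemize}
\item either $x=0$ or $z=k/\sqrt{\sigma(k)}$, and
\item either $\tilde x=0$ or $\tilde z=\tilde k/\sqrt{\sigma(\tilde k)}$.
\end{itemize}
At a tuned point, the function $\Delta\coloneqq A(k,x)-A(z,x)$ vanishes together with its differential.
If $x=0$, this holds because $\Delta$ is quadratic in $x$.
Otherwise $A(k,\cdot)=A(z,\cdot)$, so $\Delta$ and its $x$-derivative vanish; its $z$-derivative vanishes because $A(\cdot,x)$ is constant.
The same applies to $\tilde\Delta\coloneqq A(\tilde k,\tilde x)-A(\tilde z,\tilde x)$.
Now
\[H=\sigma(k)+\frac{\sigma(k)(\Delta+\tilde\Delta)+(\sigma(\tilde k)-\sigma(k))A(\tilde k,\tilde x)}{A(z,x)+A(\tilde z,\tilde x)},\]
and the quadratic form $A(\tilde k,\cdot)$ has coefficients in $[0,1]$.
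At tuned points we thus obtain
\begin{gather*}
H=\sigma(k)\cos^2\theta+\sigma(\tilde k)\sin^2\theta\geq1,\\
|\nabla H|\leq C_4|\sigma(\tilde k)-\sigma(k)|,
\end{gather*}
with $C_4$ independent of $k$ and $\tilde k$.

The function $H$ does not involve $z_0$, so we may require
\begin{equation}\label{eq:z0}
z_0=1-\frac{1}{4\pi^2H}.
\end{equation}
The orbit of $W$ through a tuned point satisfying \eqref{eq:z0} consists of such points.
Its acceleration is
\begin{equation}\label{eq:acc}
\begin{aligned}
-\tfrac12\nabla|W|^2&=-4\pi^2bH\nabla b-2\pi^2(1+b^2)\nabla H\\
&=\mathbf e+O(|\sigma(\tilde k)-\sigma(k)|).
\end{aligned}
\end{equation}

\emph{The path of loops.}
By Lagrange's four-square theorem, the values of $\sigma$ on $\Z^8$ are the numbers $n_1+n_2\sqrt2$ with integers $n_1,n_2\geq0$.
The positive multiples of $\sqrt2$ are dense modulo $1$, so the gaps between consecutive values tend to zero.
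Choose $k^1,k^2,\dots\in\Z^8$ realizing the positive values in increasing order.

We move a point with real coordinates, taking $x_j=\sqrt{\gamma_j}\cos\theta$ and $\tilde x_j=\sqrt{\gamma_j}\sin\theta$ and maintaining \eqref{eq:z0}.
Start at a tuned point with $\theta=0$ and $k=k^1$.
For $n=1,3,5,\dots$, perform these moves.
\begin{enumerate}
\item Set $\tilde k=k^{n+1}$. Move $\tilde z$ on the real ellipsoid $\{\sigma=1\}$ to $\tilde k/\sqrt{\sigma(\tilde k)}$.
\item Increase $\theta$ to $\pi/2$.
\item Set $k=k^{n+2}$. Move $z$ on the same ellipsoid to $k/\sqrt{\sigma(k)}$.
\item Decrease $\theta$ to $0$.
\end{enumerate}
The point is always tuned.
We change $\tilde k$ only when $\tilde x=0$, and $k$ only when $x=0$, so these changes do not affect its orbit.
If the moves are made smoothly, with pauses between them, the orbits form a smooth family of loops.
Precede this family by one which scales the first loop up from the origin, and parametrize the result by $r<1$ so that (i) holds.
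As $r\to1$ we have $H\to\infty$ and $\sigma(\tilde k)-\sigma(k)\to0$.
Hence \eqref{eq:z0} and \eqref{eq:acc} give (ii).
\end{proof}

\section{Proofs of the main results}

\subsection{Proof of Theorem~\ref{th:gaits}}
Compactness of $\gaits$ was noted before Def.~\ref{def:index}.
By \eqref{eq:w}, the time needed by the flow of $w$ to reach $Q$ is continuous near $Q$.
So $Q/G$ is a compact neighborhood retract in $M/G$, and its homology is finitely generated.
The same flow carries $Q$ into $Q^\circ$ at all positive times.
Therefore $Q/G$ is homotopy equivalent to $Q^\circ/G$, and hence to the vector bundle $X$ over it.

The map $P_\epsilon$ is homotopic to the identity along solutions of \eqref{eq:reg}.
By Lemma~\ref{lem:dissipative} and \S\ref{sec:standard}, its total index is $\chi(X)=\chi(Q/G)$.
For small $\epsilon$, Lemma~\ref{lem:compact} distributes the loops of its fixed points among disjoint neighborhoods of the $K_j$.
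Additivity gives \eqref{eq:main}.

Now let $\chi(Q/G)\neq0$.
Then $\gaits\neq\varnothing$ by \eqref{eq:main}.
For a family $F_a$, the set of all pairs $(a,\text{loop})$ is compact by Lemma~\ref{lem:compact}.
If none of its components meets both $a=0$ and $a=1$, it is the disjoint union of two compact sets, the first containing all pairs with $a=0$ and the second all pairs with $a=1$.
For small $\epsilon$, the pairs arising from fixed points of \eqref{eq:reg} lie in disjoint neighborhoods of these sets, and the first neighborhood can be chosen to miss $a=1$.
The index in that neighborhood is $\chi(Q/G)$ at $a=0$ and zero at $a=1$.
This contradicts homotopy invariance.

\subsection{Proof of Corollary~\ref{cor:robot}}
If there are $n$ joints, then $M=SE(3)\times\R^n$.
A point of $M/G$ consists of the upward direction in the frame of one link, the joint coordinates, and the height $h$ of the center of mass.
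The ground constraints say that $h$ is at least a continuous function of the other variables.
Let $h_0$ be the maximum of that function within the joint limits.
Temporarily add a frictionless constraint $h\leq h_1$, where $h_1>h_0$.
Then $Q/G\cong S^2\times[0,1]^{n+1}$, so (H1) holds and $\chi(Q/G)=2$.

Upward translation opens all ground contacts with zero slip and leaves the joints fixed.
Adding a small joint velocity directed away from the stops gives the vector required in (H2).
Where $h=h_1$ no ground contact is closed, and we use downward translation instead.
Gravity and the joint forces are bounded, and the drag is positive definite.
So (H3) holds, with constants independent of $h_1$.
Theorem~\ref{th:gaits} gives a gait.

Contact forces do nonpositive work, so this gait satisfies $c\int_0^1|v|^2dt\leq C$.
Thus $h$ varies by at most a constant $h_2$ independent of $h_1$.
The total vertical drag is the time derivative of a $G$-invariant function of the configuration, so its integral over the gait is zero.
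Vertical momentum is periodic, and therefore the ground supplies a positive impulse to balance gravity.
In particular, the gait touches the ground.
If $h_1>h_0+h_2$, it never reaches $h=h_1$, so it is a gait of the original robot.

\subsection{Proof of Theorem~\ref{th:undamped}}
We first make the loops $y_r$ of Lemma~\ref{lem:loops} isolated solutions of a family of equations on $Y$.
We then turn $r$ into the amplitude of a resonant oscillator on $\RP^2$.
The solvability condition for this oscillator will fail with one sign near the loops $y_r$ and with the other sign on all remaining candidates.

\emph{Step 1: a family of forces on $Y$.}
For $r<1$ write $\xi\coloneqq y-y_r(t)$ in the affine chart, and consider
\begin{equation}\label{eq:local}
\frac{D\dot y}{dt}=a_r(t)+(\Lambda(r)+i)\xi.
\end{equation}
This has the solution $y_r$.
Its linearization there has the form $\ddot\xi+B_1(r,t)\dot\xi+B_0(r,t)\xi=\Lambda(r)\xi$, where $B_0,B_1$ do not depend on $\Lambda$.
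Pairing with $\xi$ and integrating shows that there is no nonzero periodic solution when $\Lambda(r)>\sup_t(|B_0|+|B_1|^2/4)$.
For $r\leq2/3$ the linearization is $\ddot\xi=(\Lambda+i)\xi$, which has no nonzero periodic solution for any real $\Lambda$.
We can therefore choose a smooth $\Lambda\geq0$, zero for $r\leq1/2$, for which every $y_r$ is a nondegenerate $1$-periodic solution.

By the implicit function theorem, $y_r$ is then isolated among $1$-periodic solutions in the $C^1$ topology, locally uniformly in $r$.
The same holds in the $C^0$ topology, by Lemma~\ref{lem:escape} applied to the distance from $y_r(t)$.
Choose a continuous $d(r)>0$ so small that:
\begin{itemize}
\item $y_r$ is the only $1$-periodic solution of \eqref{eq:local} with $|\xi|\leq d(r)$;
\item no ball $\{|\xi|\leq d(r)\}$ contains a geodesic of length $1$;
\item $d\leq1$, and $(\Lambda(r)+1)d(r)\to0$ as $r\to1$.
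\end{itemize}

Fix a ball in $\C^{33}$ containing $K$ and all the sets $\{|\xi|\leq2\}$.
Let $\Phi_0(r,\cdot)$ be a smooth family of vector fields on $Y$ which equals $V$ for $r\leq1/2$, and which for $r\geq3/4$ is a fixed field equal to $\mathbf e$ on that ball.
Let $\beta\colon\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.
For $r<1$ define
\[\Phi(t,r,y)\coloneqq\Phi_0+\beta\Big(\frac{|\xi|}{d(r)}\Big)\big(a_r+(\Lambda+i)\xi-\Phi_0\big),\]
and put $\Phi\coloneqq\Phi_0$ for $r\geq1$.
By Lemma~\ref{lem:loops}(ii) and the choice of $d$, the second term tends uniformly to zero as $r\to1$.
So $\Phi$ is continuous and bounded.
It equals $V$ for $r\leq1/2$.

Let $Z\subset(\R/\Z)\times\R\times Y$ be the closure of
\[\{r\leq0\}\cup\{r<1,\ |\xi|\leq d(r)\},\]
and let $\rho(t,r,y)$ be the distance to $Z$.
Note that $\rho\geq r-1$.
By a \concept{pair} we mean a continuous $1$-periodic function $r(t)$ together with a $1$-periodic solution of $D\dot y/dt=\Phi(t,r(t),y)$.
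Pairs have three properties.
\begin{itemize}
\item[(P1)] If $r(t)\leq1/2$ for all $t$, then $\rho$ vanishes along the pair.
\item[(P2)] There is a continuous $\delta\colon[\frac12,1)\to(0,\infty)$ such that, for $r_0\in[\frac12,1)$, the conditions $\sup_t|r(t)-r_0|\leq\delta(r_0)$ and $\int_0^1\rho\,dt\leq\delta(r_0)$ imply that $\rho$ vanishes along the pair.
\item[(P3)] If $r(t)$ is a constant $r_0\geq1$, then $\int_0^1\rho\,dt>0$.
\end{itemize}

In (P1) the force is $V$, so \eqref{eq:killing} gives $\int_0^1|V|^2dt=0$.
Hence $y\equiv0$, and the pair lies in $Z$.

For (P2) it suffices to find a constant $\delta$ on each compact subinterval of $[\frac12,1)$.
If there were none, there would be pairs $(r^n,y^n)$ not contained in $Z$, with $\int_0^1\rho\,dt\to0$ and with $r^n$ converging uniformly to some $r_0\in[\frac12,1)$.
By Lemma~\ref{lem:escape}, a subsequence of the $y^n$ converges in $C^1$ to a curve with $|\xi|\leq d(r_0)$.
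The limit solves \eqref{eq:local} for $r=r_0$, so it is $y_{r_0}$.
But $(t,r_0,y_{r_0}(t))$ lies in the interior of $Z$ for all $t$, which is a contradiction.

In (P3) the case $r_0>1$ is clear.
If $r_0=1$ and $\rho$ vanishes along the pair, then $y$ stays in $K$ by Lemma~\ref{lem:loops}(ii).
The force there is $\mathbf e$, contrary to Lemma~\ref{lem:loops}(iii).

\emph{Step 2: a resonant oscillator.}
Suppose that $\psi$ is real and continuous, and that $\zeta=e^{2\pi it}(r+i\nu)$, with $r,\nu$ real, is a $1$-periodic solution of
\begin{equation}\label{eq:osc}
\ddot\zeta=-4\pi^2\zeta+e^{2\pi it}(-\nu+i\psi(t)).
\end{equation}
Equivalently,
\[\ddot r-4\pi\dot\nu+\nu=0,\qquad\ddot\nu+4\pi\dot r=\psi.\]
The Fourier coefficients at a frequency $\omega\in2\pi\Z\setminus\{0\}$ satisfy
\[\hat r=\frac{4\pi i\omega-1}{\omega^4-16\pi^2\omega^2-4\pi i\omega}\,\hat\psi.\]
The denominator is nonzero and the multiplier is $O(|\omega|^{-3})$.
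Writing $\osc r\coloneqq\max r-\min r$, we obtain a universal constant $C_0>0$ such that
\begin{equation}\label{eq:pin}
\int_0^1\psi\,dt=0,\qquad\osc r\leq C_0\int_0^1|\psi|\,dt.
\end{equation}

Let $\eta_0(r)\coloneqq\max(-1-r,0)/(8C_0)$.
For a number $\kappa\in(0,1]$ to be fixed in Step 3, choose $\eta_1\colon\R\to[0,\kappa]$ with Lipschitz constant at most $1/(8C_0)$, positive exactly on $(-\infty,1)$, and satisfying
\begin{equation}\label{eq:eta}
(4C_0+2)\eta_1\leq\delta\quad\text{on }[\tfrac12,1).
\end{equation}
A sum of bump functions with small enough coefficients will do.
Put $\eta\coloneqq\eta_0+\eta_1$.

Regard $\C$ as an affine chart of $\RP^2$.
Give $\RP^2$ a rotation-invariant metric which is Euclidean on $\{|\zeta|\leq4\}$.
The Killing field $V_1(\zeta)=i\zeta$ vanishes only at the origin.
Give $M=\RP^2\times Y$ the product metric.

For $|\zeta|\leq4$, write $e^{-2\pi it}\zeta=r+i\nu$.
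Let $f_1$ be the force whose $Y$-component is $\Phi(t,r,y)$ and whose $\RP^2$-component is the right side of \eqref{eq:osc} with
\begin{equation}\label{eq:psi}
\psi=\rho(t,r,y)-\eta(r).
\end{equation}
With $\beta_1\coloneqq\beta(|\zeta|-2)$, extended by zero, define
\[f\coloneqq\beta_1f_1+(1-\beta_1)(V_1,0).\]
This force is continuous and $1$-periodic, and it depends only on time and position.

\emph{Step 3: there is no $1$-periodic solution.}
We have
\[\langle f_1,V_1\rangle=\nu^2+r\rho-r\eta_0-r\eta_1.\]
Since $\rho=0$ for $r\leq0$ and $\rho\geq\max(r-1,0)$, it follows that $\langle f,V_1\rangle\geq\tau(t,\zeta)-4\kappa$, where
\begin{align*}
\tau\coloneqq{}&\beta_1\big(\nu^2+r\max(r-1,0)-r\eta_0(r)\big)\\
&+(1-\beta_1)|V_1|^2.
\end{align*}
The function $\tau$ is continuous, nonnegative, and independent of $\kappa$, and it vanishes only where $|\zeta|\leq1$.
By \eqref{eq:killing}, every $1$-periodic solution satisfies $\int_0^1\tau\,dt\leq4\kappa$.
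The force is bounded independently of $\kappa$ and $\eta_1$, and the unit disc contains no geodesic of length $3$.
By Lemma~\ref{lem:escape} on $\RP^2$, we may therefore fix $\kappa$ so small that every $1$-periodic solution has $|\zeta|<3$ at all times.

Suppose that $(\zeta,y)$ is such a solution.
Then $(r,y)$ is a pair, and $\zeta$ solves \eqref{eq:osc} with $\psi$ given by \eqref{eq:psi}.
Let $r_0\coloneqq\max_tr(t)$ and $\mu\coloneqq\max_t\eta(r(t))$.
By \eqref{eq:pin},
\begin{equation}\label{eq:balance}
\int_0^1\rho\,dt=\int_0^1\eta\,dt\leq\mu,\qquad\osc r\leq2C_0\mu.
\end{equation}
The Lipschitz constant of $\eta$ is at most $1/(4C_0)$.
Hence $\mu\leq\eta(r_0)+\mu/2$, that is, $\mu\leq2\eta(r_0)$.

If $r_0\geq1$, then $\mu=0$.
By \eqref{eq:balance}, $r$ is constant and $\int_0^1\rho\,dt=0$, contrary to (P3).

If $r_0<1$, then $\rho$ vanishes along the solution.
For $r_0\leq1/2$ this is (P1).
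For $1/2<r_0<1$ it follows from (P2), whose hypotheses hold by \eqref{eq:balance} and \eqref{eq:eta}.
But $\eta(r_0)>0$, so $\int_0^1\eta\,dt>0$, contrary to the equality in \eqref{eq:balance}.
This completes the proof.

\section{Conclusion}
For a periodically driven mechanical system with pointed friction cones and damping, the Euler characteristic of a compact reduced configuration space counts the gaits (Theorem~\ref{th:gaits}).
No transversality, prescribed contact sequence, or exclusion of Zeno behavior is needed.
The result concerns the set-valued law \eqref{eq:exec}--\eqref{eq:contact}, and we make no claim for a rule which selects one outcome of each simultaneous impact.
For planar robots the sphere in Corollary~\ref{cor:robot} becomes a circle, so the count is zero and gives no gait.

Without damping, a nonzero Euler characteristic does not force a periodic motion (Theorem~\ref{th:undamped}).
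The cause is geometric: the metric of Lemma~\ref{lem:loops} has a path of loops with bounded acceleration and unbounded speed.
We have not tried to minimize the dimension.
We do not know whether a counterexample exists on a surface, or with a smooth force depending only on time and position.

For legged robots, it remains open whether the dissipation supplied by impacts and ground friction can replace air drag.
Theorem~\ref{th:undamped} suggests that an answer will have to use the geometry of fast rolling and spinning motions as well as the topology of the configuration space.

\end{document}
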